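# Computational Limits of Private Policy Selection with Efficiently Learnable Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy chosen from observational data can be released privately if the nuisance learner is uniformly stable, but making a learner stable consumes data. We show that whether this cost can be avoided depends on running time. We study selection among the $2^L$ treatment rules on $L$ strata when the treated outcome is a noiseless function of $L$ unknown parities of $d$ binary covariates. The covariate law is arbitrary, and the propensity is unknown within $[1/3,2/3]$. For a small fixed regret and $\varepsilon\le1$, an exponential-time pure $\varepsilon$-DP mechanism needs $O(d+L/\varepsilon)$ records, while stability calibration runs in polynomial time with $O(dL/\varepsilon)$ records. If learning parity with noise (LPN) is hard at noise rate $\eta$, every polynomial-time $\varepsilon$-DP mechanism needs $\Omega(L/(\varepsilon\eta))$ records. At the conjecturally hard rate $\eta=\log^2d/d$, stability calibration is therefore optimal in this model among polynomial-time mechanisms, up to a factor $O(\log^2d)$. The lower bound holds at constant $\varepsilon$ and constant confidence, on instances where both nuisances can be recovered exactly in polynomial time. Its proof plants a violation of overlap that no efficient test can detect.

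## 1 Introduction

A data custodian can fit outcome and propensity models internally and publish only the name of a selected policy. Differential privacy (DP) must then account for the effect of each training record on those models.

The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, cited below as [GS], makes this effect explicit. It shows that accurate nuisance learners can give a doubly robust (DR) utility whose sensitivity is linear in the sample size. It then obtains pure DP from a uniform bound on how far predictions move when one record is replaced. For a library of $M$ policies, the resulting regret bound is small only when this movement is below about $\varepsilon/\log M$.

Any bounded learner can be made that stable by averaging its fits on about $(\log M)/\varepsilon$ disjoint folds. This multiplies the data requirement by the number of folds. The negative result in [GS] does not show that such a cost is necessary, because it concerns one utility and one calibration. A different mechanism could exploit the model class, test for stability, or abandon DR scores. We therefore ask:

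> *When the nuisances can be learned efficiently, can an efficient private mechanism select a policy with much less data than stability calibration requires?*

We give a model in which the multiplicative cost is statistically unnecessary but, under LPN, computationally unavoidable.

Table 1: Records needed for regret $1/128$ with $M=2^L$ policies, in the model of Section 3.

| Privacy | Mechanism | Records |
|---|---|---|
| none | polynomial time | $O(d+L)$ |
| pure | unrestricted time | $O(d+L/\varepsilon)$ |
| pure | stability calibration of [GS] | $O(dL/\varepsilon)$ |
| pure | any polynomial-time mechanism | $\Omega(L/(\varepsilon\eta))$, if LPN is hard at rate $\eta$ |

For $L=d$ and $\varepsilon=1$, privacy alone and efficiency alone each allow $O(d)$ records. Together they require $\Omega(d^{3/2})$ records under LPN at rate $d^{-1/2}$, and $\Omega(d^2/\log^2d)$ under LPN at rate $\log^2d/d$.

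We make three contributions.

- **An additive statistical cost.** In this model, a utility with constant global sensitivity separates the cost of nuisance fitting from the cost of privacy.

- **A nearly tight computational lower bound.** One call to a private selector that uses too few records solves LPN. The selector may know the model class and may use the data in any way.

- **The source of the gap.** On the hard instances, approximate DP is efficient with nearly additive cost when $\varepsilon$ is constant and $\delta$ is inverse polynomial. Assuming also noninteractive zero-knowledge proofs, the pure-DP gap persists in an augmented model where an efficient selector tolerates a constant fraction of adversarial records.

## 2 Related Work

**Private causal learning.** Our setting follows [GS], and we use its Theorem 2 for one upper bound. Lebeda et al. (2025) release average treatment effects by aggregating nuisance fits across folds. This is a form of subsample-and-aggregate (Nissim et al., 2007), on which our efficient mechanisms also rely. These guarantees leave open whether other efficient mechanisms could use less data.

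**Black-box privatization.** Linder et al. (2025), Steinke & Steinke (2026), and Brown et al. (2026) bound the number of evaluations needed to privatize a statistic given as an oracle. Such bounds do not restrict a mechanism that knows the statistic. Moreover, the lower bound stated by Steinke & Steinke allows constantly many evaluations once each uses a small constant times $\varepsilon$ of the data. We treat an explicit model and, conditionally on LPN, obtain a further factor $\min\{\log M,\log(\varepsilon/\delta)\}$.

**Computational barriers to privacy.** Bun & Zhandry (2016) and Bun et al. (2024) construct classes for which privately releasing an accurate hypothesis is hard. A policy selector need not release its nuisance fit.

The closest result is due to Georgiev & Hopkins (2022). They derive computational gaps from the fact that private algorithms with very small failure probability are robust, with an application to proper parity learning. At constant confidence, that principle gives robustness to only about $1/\varepsilon$ records. Indeed, a single parity can be learned privately and efficiently from $O(d/\varepsilon)$ records at constant accuracy and confidence (Kasiviswanathan et al., 2011). The factor $L$ in our bound needs a different argument. We switch to an indistinguishable distribution that loses information, in the manner of lossy functions (Peikert & Waters, 2008), and then apply a packing argument (Hardt & Talwar, 2010).

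**From robustness to privacy.** Asi et al. (2023) and Hopkins et al. (2023) convert robust estimators into private ones, without a general guarantee of efficiency. Section 5.2 gives a conditional obstruction to making such conversions efficient under pure DP. Our inefficient utility is related to these constructions and to the pessimistic objective of Xie et al. (2021).

## 3 Problem Setup

**Data and policies.** We observe $N$ independent records $(X_i,A_i,Y_i)$ with actions $A_i\in\{0,1\}$. The covariate $X=(J,W)$ consists of a stratum $J\in\{0,1,\dots,L\}$ and a vector $W\in\mathbb F_2^d$. A record is *active* if $J\ne0$. The public library contains one policy for each $\sigma\in\{0,1\}^L$, given by $\pi_\sigma(j,w)=\sigma_j$ with $\sigma_0=0$.

**The outcome model.** Let $S\in\mathbb F_2^{L\times d}$ have rows $s_1,\dots,s_L$, indexed cyclically. Define $f_S(0,w)=0$ and

$$
f_S(j,w)=\sum_{i=1}^L2^{-i}(-1)^{\langle s_{j+i-1},w\rangle},\qquad 1\le j\le L. \tag{1}
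$$

The treated outcome is thus a score built from $L$ binary endpoints, with endpoint $j$ weighted most heavily in stratum $j$. We have $|f_S|\le1$. For $j\ne0$, the value $f_S(j,w)$ determines $Sw$.

The model $\mathcal P$ contains all distributions for which, for some $S$,

$$
Y(0)=0,\qquad Y(1)=f_S(X),\qquad Y=Y(A),\qquad e_0(x):=\mathbb P(A=1\mid X=x)\in[\tfrac13,\tfrac23].
$$

Unconfoundedness holds automatically. The value of $\pi_\sigma$ is $V_P(\sigma)=\mathbb E[\pi_\sigma(X)f_S(X)]$. A mechanism *attains regret $r$* on a family if, for every $P$ in the family, its output satisfies $\max_\sigma V_P(\sigma)-V_P(\widehat\sigma)\le r$ with probability at least $0.9$.

**Privacy and running time.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$
\mathbb P\{\mathcal M(D)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(D')\in E\}+\delta
$$

for every event $E$ and all datasets that differ in one record. This includes datasets that do not fit (1). Throughout,

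$$
0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon/100,\qquad \kappa:=\min\{L,\log(\varepsilon/\delta)\}.
$$

Pure DP is the case $\delta=0$, for which $\kappa=L$.

Polynomial time means polynomial in $N,d,L$ and $1/\varepsilon$. A coin with efficiently computable bias counts as one step. In asymptotic statements, all parameters are efficiently computable functions of $d$, and $N$, $L$ and $1/\varepsilon$ are polynomially bounded. The letter $C$ denotes absolute constants.

**Stability calibration.** For the present ranges, Theorem 2 of [GS] gives the following guarantee. Suppose that replacing one training record moves every nuisance prediction by at most a public constant $\beta$. Suppose also that the $L_2(P_X)$ errors of the two nuisances are at most $r_\mu$ and $r_e$ with probability $0.99$. Then the exponential mechanism applied to the sum of DR scores on $n$ separate records, calibrated using $\beta$, is $\varepsilon$-DP and attains regret

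$$
C\left\{\sqrt{L/n}+r_\mu r_e+\frac L\varepsilon\left(\frac1n+\beta\right)\right\}. \tag{2}
$$

This utility is additive over strata, so the mechanism samples $L$ independent bits.

**Learning parity with noise.** The problem $\mathrm{LPN}(d,N,\eta)$ is to distinguish two laws for $R_1,\dots,R_N\in\mathbb F_2^d$.

- In the *uniform case*, the vectors are independent and uniform.
- In the *planted case*, $R_i=(a_i,\langle a_i,u\rangle+\xi_i)$. Here $u,a_1,\dots,a_N$ are uniform in $\mathbb F_2^{d-1}$ and $\xi_i\sim\mathrm{Bernoulli}(\eta)$, all independently.

The advantage of a test is the difference between its two acceptance probabilities.

**Assumption 1** (LPN at rate $\eta=\eta(d)\le1/4$). *For polynomially bounded $N$, every polynomial-time test for $\mathrm{LPN}(d,N,\eta)$ has advantage tending to zero.*

This assumption has been used with constant $\eta$ (Blum et al., 1993), with $\eta$ of order $d^{-1/2}$ (Alekhnovich, 2003), and with $\eta$ of order $\log^2d/d$ (Brakerski et al., 2019). Smaller rates give stronger assumptions.

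## 4 The Cost of Privacy with and without a Time Limit

### 4.1 Upper Bounds

The outcome model is learned by Gaussian elimination. Each active treated record supplies a pair $(W_i,SW_i)$. The *span learner* returns the implied value of $f_S(j,w)$ when $w$ lies in the span of these $W_i$, and zero otherwise. On data that fit no matrix $S$, it returns the zero function.

**Lemma 1.** *For every $P\in\mathcal P$, the span learner $\widehat f$ trained on $t$ records satisfies*

$$
\mathbb P\{\widehat f(X)\ne f_S(X)\}\le\frac{3d}{t+1}
$$

*for an independent covariate $X$. Consequently, a non-private polynomial-time selector attains regret $C\{\sqrt{L/N}+d/N\}$ on $\mathcal P$.*

The proof is in Appendix A. The next theorem gives three ways to add privacy.

**Theorem 1.** *Let $N\ge\max\{d,2\}$. The following guarantees hold on $\mathcal P$ under pure $\varepsilon$-DP.*

*(i) **Unrestricted time.** An exponential mechanism whose utility has global sensitivity at most $14$ attains regret*

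$$
C\left\{\sqrt{\frac LN}+\frac{d\log(eN/d)}N+\frac L{\varepsilon N}\right\}. \tag{3}
$$

*(ii) **Polynomial time.** A polynomial-time mechanism attains regret*

$$
C\left\{\sqrt{\frac LN}+\frac{dL\log N}{\varepsilon N}\right\}. \tag{4}
$$

*(iii) **Stability calibration.** For $r\in(0,1)$, the mechanism of [GS] with a fold-averaged span learner attains regret $r$ in polynomial time whenever $N\ge CdL/(\varepsilon r^3)$.*

Appendix B gives the constructions. The privacy term in (3) does not involve the nuisance dimension. In both efficient guarantees, $d$ multiplies $L/\varepsilon$. We next show that LPN forces nearly all of this factor.

### 4.2 A Separation between Statistical and Computational Cost

Call $S$ *admissible* if its rows are nonzero and distinct. For $z\in\{0,1\}^L$, put

$$
\chi_j(w)=(-1)^{z_j+\langle s_j,w\rangle}.
$$

For admissible $S$ and $p\in(0,1/2]$, define $P_{S,z,p}$ as follows. With probability $1-p$, the record has $X=(0,0)$ and a fair action. The active records have probabilities

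$$
\mathbb P(J=j,W=w,A=a)=\frac{p}{2L}\,2^{-d}\times
\begin{cases}1,&a=1,\\[2pt] 1-\chi_j(w)/4,&a=0.\end{cases} \tag{5}
$$

Outcomes follow (1). Let $\mathcal P_0$ be the family of these distributions.

**Lemma 2.** *The family $\mathcal P_0$ is contained in $\mathcal P$, and each $P_{S,z,p}$ has the following properties.*

*(i) The propensity lies in $[4/9,4/7]$. The regret of $\pi_\sigma$ is $p\,d_H(\sigma,z)/(16L)$, where $d_H$ is Hamming distance.*

*(ii) In a sample of $t$ records, except with probability $2^de^{-pt/32}$, every nonzero $v\in\mathbb F_2^d$ satisfies $\langle v,W_i\rangle=1$ for more than $pt/8$ active treated records. On this event the span learner is exact, even after any $pt/8$ records are deleted.*

*(iii) A polynomial-time learner recovers both nuisances exactly from $t$ records, except with probability $2^de^{-pt/32}+Le^{-pt/(64L)}$.*

These instances have strong overlap, exact nuisance learners, and outcome fits that survive many deletions. None of these properties is enough for efficient private selection.

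**Theorem 2** (Reduction from LPN). *Let $0<\eta\le1/4$, $L^2\le2^d/100$, and*

$$
0<p\le\min\left\{\frac12,\ \frac{\kappa}{320\,\varepsilon\eta N}\right\}. \tag{6}
$$

*Draw an admissible $S$ and a vector $z$ uniformly and independently. Suppose that an $(\varepsilon,\delta)$-DP mechanism, given $N$ records from $P_{S,z,p}$, has regret at most $p/64$ with overall probability at least $7/8$. Then one call to this mechanism, with polynomial additional work, gives a test for $\mathrm{LPN}(d,N,\eta)$ with advantage at least $1/5$.*

Lemma 2 and Theorem 2 are proved in Appendix C. The reduction itself uses no hardness assumption.

The reduction turns uniform vectors into an exact sample from (5). Planted vectors instead give a dataset in which almost all treated covariates lie on a hidden hyperplane, while about half of the controls lie off it. We arrange that the optimal policy $z$ enters this dataset only through the outcomes of the few treated records off the hyperplane. Privacy prevents the mechanism from extracting $L$ bits from so few records. Its success or failure therefore reveals which case occurred.

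Those few records play the role of the rare region in Theorem 1 of [GS]. Here the actual population has no such region, but an efficient mechanism cannot rule one out.

**Corollary 1.** *Under Assumption 1, for all sufficiently large $d$, every polynomial-time $(\varepsilon,\delta)$-DP mechanism that attains regret $r$ on $\mathcal P_0$ satisfies*

$$
r>\frac1{64}\min\left\{\frac12,\ \frac{\kappa}{320\,\varepsilon\eta N}\right\}. \tag{7}
$$

*In particular, regret $1/128$ under pure DP requires $N>L/(160\,\varepsilon\eta)$.*

*Proof.* Otherwise Theorem 2, with equality in (6), contradicts Assumption 1. $\square$

For pure DP and $\eta=\log^2d/d$, the sample-size bound matches Theorem 1(iii) up to a factor $O(\log^2d)$. The regret bound (7) matches the privacy term in (4), truncated at one, up to logarithms.

**Scope of the mechanisms.** Corollary 1 covers private nuisance training, smooth sensitivity, propose-test-release, and calibration from sampled audits. It requires only that the complete procedure is private and runs in polynomial time.

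**Scope of the model.** The class (1) is constructed for the separation, and we make no claim about particular learners such as boosted trees. At constant $\varepsilon$, our polynomial gap uses an exponentially large library with a short description. Searching that library is easy once the nuisances are fixed. With $L=1$ there are only two policies, and the gap is between $O(d+1/\varepsilon)$ and $\Omega(1/(\varepsilon\eta))$ records.

## 5 Approximate Privacy and Robust Selection

### 5.1 Dependence on $\delta$ and on Running Time

**Proposition 1.** *Let $k=\{\kappa+\log(1/\varepsilon)\}/\varepsilon$, and let $h$ be an integer with $1\le h\le k$. There is an $(\varepsilon,\delta)$-DP mechanism, with running time $N^h$ times a polynomial, that attains regret*

$$
C\left\{\sqrt{\frac LN}+\frac{L/\varepsilon+k}{N}+\frac{dk}{hN}\right\} \tag{8}
$$

*on $\mathcal P_0$.*

The proof is in Appendix D. Take $L=d$, $\varepsilon=1$ and $h=1$. A polynomial-time mechanism then needs $O(d\min\{d,\log(1/\delta)\})$ records for fixed regret on $\mathcal P_0$. Under LPN at rate $\log^2d/d$, Corollary 1 matches this for every permitted $\delta$, up to a factor $O(\log^2d)$. Since (3) is achieved with $\delta=0$, the separation between pure and approximate DP on this family is computational.

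The parameter $h$ interpolates between the multiplicative and additive costs. By Theorem 2, for $h\le d/4$, regret below a small constant times $\min\{1,d\kappa/(\varepsilon hN)\}$ would solve LPN at rate $h/d$. At that rate, the usual attack of guessing $d$ noiseless equations takes $e^{\Theta(h)}$ trials.

**Remark 1** (Two-valued outcomes). The extra outcome bits can be moved into the covariates. Keep only the first term of (1), and append $(W',SW')$ to each active record, with $W'$ independent and uniform. Propensities and values on $\mathcal P_0$ are unchanged. The reduction takes $W'$ from a second LPN vector, which at most triples the expected number of records that depend on $z$. Theorem 2 therefore holds with $2N$ LPN samples and $960$ in place of $320$. Proposition 1 holds using the appended pairs of the treated records. In this variant, the covariate law is tied to $S$.

### 5.2 Efficient Robustness Does Not Remove the Gap

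Gaussian elimination is sensitive to incorrect equations, so one might attribute the gap to the lack of an efficient robust learner. To test this explanation, we attach to each equation a certificate of correctness.

**Assumption 2** (Simulatable certificates). *There are polynomial-time algorithms that generate a public key and a witness from $S$, use them to produce a tag for any pair $(w,Sw)$, and verify a tagged pair deterministically against the key. They satisfy three conditions.*

1. *Honest tags always verify.*
2. *With probability $1-o(1)$ the key is sound, meaning that no tag verifies for any $(w,y)$ with $y\ne Sw$.*
3. *A polynomial-time simulator generates a key and a trapdoor without $S$, and tags each pair using only that pair, the key and the trapdoor. On polynomially many true pairs, its output is computationally indistinguishable from the honest key and tags, even given $S$.*

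Such a scheme is obtained from a statistically binding commitment to $S$ (Naor, 1991) and adaptive multi-theorem noninteractive zero-knowledge proofs with statistical soundness (Feige et al., 1999; Peikert & Shiehian, 2019).

A member of the *certified family* is specified by $P_{S,z,1/2}$ and a sound key for $S$ with its witness. Every record carries the key, and every active treated record carries a fresh tag for $(W,SW)$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for regret $1/128$ on the certified family.*

*(i) A non-private polynomial-time selector needs only $O(d+L)$ records, even if an unbounded adversary inspects the sample and replaces a $2^{-10}$ fraction of it.*

*(ii) An $\varepsilon$-DP mechanism with unrestricted time needs only $O(d+L/\varepsilon)$ records.*

*(iii) For all sufficiently large $d$, every polynomial-time $\varepsilon$-DP mechanism needs more than $L/(160\,\varepsilon\eta)$ records.*

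The proof is in Appendix E. Take $L=d$, $\varepsilon=1$ and $\eta=\log^2d/d$. Under these assumptions, any general efficient conversion from robust to pure-DP selection must increase the sample size by a factor $\Omega(L/\log^2L)$.

## 6 Conclusion

In the model studied here, a private selector can pay separately for nuisance fitting and for privacy if it has unlimited time. Under low-noise LPN, a polynomial-time pure-DP selector must pay nearly their product. For fixed regret, the stability calibration of [GS] already achieves that product.

Two questions remain. We do not know whether a comparable gap holds for common nuisance classes such as halfspaces or trees. Our results also give no polynomial gap when $\varepsilon$ is constant and $\delta$ is inverse polynomial.

## Appendix

## A Standard Bounds and Proof of Lemma 1

**Concentration.** For a block of $n$ records, define

$$
T_j=\sum_{i:J_i=j}f_S(X_i),\qquad F(\sigma)=\sum_{j=1}^L\sigma_jT_j.
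$$

By Hoeffding's inequality and a union bound over the $2^L$ policies, with probability at least $0.99$ every $\sigma$ satisfies

$$
\max_{\sigma'}V_P(\sigma')-V_P(\sigma)\le\frac{\max_{\sigma'}F(\sigma')-F(\sigma)}n+C\sqrt{L/n}. \tag{9}
$$

We call $\max F-F(\sigma)$ the *empirical loss* of $\sigma$.

**Exponential mechanism.** Suppose that $U$ has global sensitivity at most $\Delta$. Sampling $\sigma$ with probability proportional to $\exp\{\varepsilon U(D,\sigma)/(2\Delta)\}$ is $\varepsilon$-DP. With probability at least $0.99$, the output has utility within $(2\Delta/\varepsilon)\log(100\cdot2^L)$ of the maximum (McSherry & Talwar, 2007).

**Group privacy.** If $D$ and $D'$ differ in at most $g$ records, iterating the DP inequality gives

$$
\mathbb P\{\mathcal M(D)\in E\}\le e^{\varepsilon g}\left[\mathbb P\{\mathcal M(D')\in E\}+\delta/\varepsilon\right]. \tag{10}
$$

*Proof of Lemma 1.* Draw $t+1$ records. Call an active treated record *essential* if its vector lies outside the span of the other active treated vectors. Essential vectors are linearly independent, so there are at most $d$ of them. By exchangeability, the last record is essential with probability at most $d/(t+1)$.

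The learner trained on the first $t$ records can err at $X_{t+1}$ only if that record is active and its vector is outside the training span. Given such a covariate, the record is treated, and hence essential, with probability at least $1/3$. This proves the first claim.

For the second claim, train on $\lfloor N/2\rfloor$ records and maximize $\sum_i\pi_\sigma(X_i)\widehat f(X_i)$ over the others. Each prediction is exact or zero, so $|\widehat f-f_S|\le1$. The empirical loss is at most $\sum_i|\widehat f(X_i)-f_S(X_i)|$, whose expectation is at most $6d$. Markov's inequality and (9) finish the proof. $\square$

## B Proof of Theorem 1

### B.1 Unrestricted Time

Use all $N$ records, and define

$$
U(D,\sigma)=\min_{S'}\sum_{i=1}^N\Big[\pi_\sigma(X_i)f_{S'}(X_i)+12\cdot\mathbf 1\{A_i=1,\ Y_i\ne f_{S'}(X_i)\}\Big].
$$

Each summand lies in $[-1,13]$, and the set of matrices does not depend on the data. Hence $U$ has global sensitivity at most $14$.

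Under the model, the choice $S'=S$ gives $U(D,\sigma)\le F(\sigma)$. For any $S'$, the functions $f_{S'}$ and $f_S$ differ at exactly the indices

$$
I(S')=\{i:J_i\ne0,\ W_i\notin\ker(S'-S)\}.
$$

Therefore

$$
U(D,\sigma)\ge F(\sigma)-\max_{S'}\sum_{i\in I(S')}(2-12A_i).
$$

Condition on the covariates. The set $I(S')$ is determined by the span of those sample vectors that lie in the kernel, and this span is generated by at most $d$ sample vectors. There are thus at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ such sets.

The actions are conditionally independent, and

$$
\mathbb E\big[e^{(2-12A_i)/12}\mid X_i\big]\le e^{1/6}\left(\frac23+\frac1{3e}\right)<1.
$$

Markov's inequality and a union bound give, with probability at least $0.99$,

$$
0\le F(\sigma)-U(D,\sigma)\le12\{d\log(eN/d)+\log100\}\quad\text{for all }\sigma.
$$

Combining this with the exponential-mechanism guarantee and (9) proves (3). $\square$

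### B.2 Polynomial Time

Form $B=\lceil8L\log N/\varepsilon\rceil$ disjoint training folds of size $t=\lfloor N/(2B)\rfloor$. Use the remaining $n\ge N/2$ records for scoring. Let $\widehat f_b$ be the span learner on fold $b$, and set

$$
T_{bj}=\sum_{\text{scoring }i:\,J_i=j}\widehat f_b(X_i),\qquad
G_j=\sum_{b=1}^B\operatorname{clip}_{[-1,1]}\left(\frac{LT_{bj}}B\right),\qquad
U(D,\sigma)=\sum_j\sigma_jG_j.
$$

A training replacement changes one fold, so it changes each $G_j$ by at most $2$. A scoring replacement changes each vector $(T_{bj})_j$ by at most $2$ in $\ell_1$. In both cases $U$ changes by at most $2L$. The exponential mechanism with $\Delta=2L$ is therefore $\varepsilon$-DP. It samples the bits $\sigma_j$ independently, in polynomial time.

Call stratum $j$ *decisive* if $|T_j|\ge2B/L$ and at least $3B/4$ folds satisfy $|T_{bj}-T_j|\le|T_j|/2$. In that case $\operatorname{sign}(T_j)G_j\ge B/2$. The sampled bit then differs from $\mathbf 1\{T_j>0\}$ with probability at most $e^{-\varepsilon B/(8L)}\le1/N$.

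Every other stratum satisfies

$$
|T_j|\le\frac{2B}L+\frac8B\sum_b|T_{bj}-T_j|.
$$

The empirical loss is the sum of $|T_j|$ over the incorrectly chosen bits. Lemma 1 and $t+1\ge N/(2B)$ bound its expectation by

$$
1+2B+8n\cdot\frac{3d}{t+1}\le CdB.
$$

Markov's inequality and (9) prove (4). $\square$

### B.3 Stability Calibration

Use the same split with a general number $B$ of folds. Set $\widehat\mu_1=B^{-1}\sum_b\widehat f_b$, $\widehat\mu_0=0$ and $\widehat e=1/2$. These learners have stability $\beta=2/B$ on all datasets.

Jensen's inequality and Lemma 1 give $\mathbb E\|\widehat\mu_1-f_S\|_{L_2(P_X)}^2\le6dB/N$. We may therefore take $r_\mu=\sqrt{600dB/N}$ and $r_e=1/6$ in (2). The regret is at most

$$
C\left\{\sqrt{L/N}+\sqrt{dB/N}+\frac L{\varepsilon N}+\frac L{\varepsilon B}\right\}.
$$

Choose $B$ to be a sufficiently large constant multiple of $L/(\varepsilon r)$. The bound is then at most $r$ once $N$ exceeds a sufficiently large constant multiple of $dB/r^2$. $\square$

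## C Proofs of Lemma 2 and Theorem 2

### C.1 Properties of the Hard Family

*Proof of Lemma 2.* Since $s_j\ne0$, the function $\chi_j$ has uniform mean zero, so (5) has total mass $p$. The propensity is $1/\{2-\chi_j(w)/4\}\in\{4/9,4/7\}$ on active covariates and $1/2$ otherwise.

Given $J=j$, the vector $W$ has mass function $2^{-d}\{1-\chi_j(w)/8\}$. The characters in (1) are distinct and nonconstant. By orthogonality, only the first contributes to the mean:

$$
\mathbb E[f_S(X)\mid J=j]=-\frac{(-1)^{z_j}}{16}.
$$

The best action in stratum $j$ is therefore $z_j$, and choosing the other action costs $p/(16L)$. This proves (i).

For a fixed $v\ne0$, the count in (ii) is $\mathrm{Binomial}(t,p/4)$. It is at most $pt/8$ with probability at most $e^{-pt/32}$. Take a union bound over $v$. On the resulting event, no hyperplane contains all the active treated vectors that remain after $pt/8$ deletions. These vectors span $\mathbb F_2^d$ and determine $S$.

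For (iii), let $Q_i=\mathbf 1\{J_i=j,A_i=0\}\chi_j(W_i)$. This variable equals $1$ with probability $3p/(16L)$ and $-1$ with probability $5p/(16L)$. Hence

$$
\mathbb P\Big\{\sum_iQ_i\ge0\Big\}\le\Big[\mathbb E(5/3)^{Q_1/2}\Big]^t
=\Big[1-\frac{p(8-2\sqrt{15})}{16L}\Big]^t\le e^{-pt/(64L)}.
$$

When $\sum_iQ_i<0$, the sign of $\sum_{i:J_i=j,A_i=0}(-1)^{\langle s_j,W_i\rangle}$ identifies $z_j$. A union bound over $j$ shows that the learner recovers $(S,z)$ with the stated probability, and this pair determines both nuisances. $\square$

### C.2 The Test

Given $R_1,\dots,R_N$, draw $S\in\mathbb F_2^{L\times d}$ and $z\in\{0,1\}^L$ uniformly and independently. Convert each vector $R$ into one record, using fresh randomness.

1. With probability $1-2p$, go to step 4. Otherwise draw $J$ uniformly from $\{1,\dots,L\}$ and a fair bit $A$.
2. If $A=1$, output $((J,R),1,f_S(J,R))$ with probability $1/2$.
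3. If $A=0$, draw a fair bit $\omega$ and obtain $W$ by adding $\omega$ to the last coordinate of $R$. Put $\widehat\omega=(\omega-\eta)/(1-2\eta)$. Output $((J,W),0,0)$ with probability
$$
\frac12\left\{1-\frac{\chi_J(W)\,\widehat\omega}2\right\}. \tag{11}
$$
4. If no record has been output, output one with $X=(0,0)$, $Y=0$ and a new fair action.

Since $\eta\le1/4$, we have $|\widehat\omega|\le3/2$, so (11) is a probability. Run the mechanism on the resulting dataset $D$, and accept if $d_H(\widehat\sigma,z)\le L/4$.

### C.3 The Uniform Case

In step 3, $W$ is uniform and independent of $\omega$, and $\mathbb E\widehat\omega=1/2$. The conditional mean of (11) given $(J,W)$ is thus $\frac12\{1-\chi_J(W)/4\}$. The active records have exactly the probabilities in (5).

The matrix $S$ is admissible with probability at least $1-L^22^{-d}\ge0.99$. Given admissible $S$ and $z$, the dataset has law $P_{S,z,p}^N$. By Lemma 2(i), acceptance is equivalent to regret at most $p/64$. Hence

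$$
\mathbb P(\text{accept})\ge0.99\cdot\tfrac78>0.86. \tag{12}
$$

### C.4 The Planted Case

Let $v=(u,1)$ and $q(w)=\langle v,w\rangle\in\{0,1\}$. Given its noise bit $\xi$, each vector $R$ is uniform on $\{w:q(w)=\xi\}$. Define

$$
S^0=S+zv^\top,\qquad\text{with rows }s_j^0=s_j+z_jv.
$$

Because $S$ is uniform, $z$ is uniform and independent of $(v,S^0)$.

**The covariates and actions do not reveal $z$.** The covariates of treated records are generated without using $S$ or $z$. In step 3, $W$ is uniform and independent of $\xi$, and $\omega=q(W)+\xi$ modulo $2$. Thus

$$
\mathbb E[\omega\mid W,v]=\eta+(1-2\eta)q(W),\qquad \mathbb E[\widehat\omega\mid W,v]=q(W).
$$

Given $(v,S,z)$, a control record with covariate $(j,w)$ therefore has probability

$$
\frac p{2L}\,2^{-d}\left\{1-\frac{\chi_j(w)q(w)}2\right\}.
$$

If $q(w)=1$, then $z_j+\langle s_j,w\rangle=\langle s_j^0,w\rangle$ modulo $2$. Consequently, for all $w$,

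$$
\chi_j(w)\,q(w)=(-1)^{\langle s_j^0,w\rangle}q(w). \tag{13}
$$

The right side does not involve $z$, and inactive records receive the remaining probability. It follows that $z$ is independent of $\big(v,S^0,(X_i,A_i)_{i\le N}\big)$.

**Few outcomes depend on $z$.** Let $D^0$ have the same covariates and actions as $D$, with outcomes $A_if_{S^0}(X_i)$. Let $H$ be the number of active treated records with $q(W_i)=1$. The pair $(D^0,H)$ is independent of $z$. Since $Sw=S^0w$ whenever $q(w)=0$, the datasets $D$ and $D^0$ differ in at most $H$ records.

We have $H\sim\mathrm{Binomial}(N,p\eta/2)$. Put $g=\kappa/(64\varepsilon)$. By (6), $\mathbb EH\le g/10$, so $\mathbb P(H>g)\le0.1$.

**Privacy prevents recovery.** For any fixed $\sigma$, symmetry and Hoeffding's inequality give

$$
\theta:=\mathbb P_z\{d_H(\sigma,z)\le L/4\}\le\min\{1/2,\ e^{-L/8}\}.
$$

Condition on $(D^0,H)$ with $H\le g$. Apply (10) to the event $\{\sigma:d_H(\sigma,z)\le L/4\}$, and average over $z$. The conditional acceptance probability is at most $e^{\kappa/64}(\theta+\delta/\varepsilon)$.

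The definition of $\kappa$ gives

$$
e^{\kappa/64}\theta\le e^{L/64}\theta^{1/8}\theta^{7/8}\le2^{-7/8},\qquad
e^{\kappa/64}\frac\delta\varepsilon\le\left(\frac\delta\varepsilon\right)^{63/64}\le100^{-63/64}.
$$

Therefore

$$
\mathbb P(\text{accept})\le0.1+2^{-7/8}+100^{-63/64}<0.66.
$$

Together with (12), this gives advantage at least $1/5$ and proves Theorem 2. $\square$

## D Proof of Proposition 1

We use propose-test-release (Dwork & Lei, 2009; Thakurta & Smith, 2013) with weighted votes. Put $\delta'=\max\{\delta,\varepsilon2^{-L}/200\}$, so that $\log(1/\delta')\le C\varepsilon k$. For a large constant $C_1$, form $B=\lceil C_1k/h\rceil$ folds of size $t=\lfloor N/(2B)\rfloor$. Keep the other records for scoring.

**Votes.** Within fold $b$, consider only active treated records, and define

$$
g_b=\min\Big\{h,\ \min_{v\ne0}\#\{i:\langle v,W_i\rangle=1\}\Big\},\qquad
\nu_b(S')=\big(g_b-2\,\#\{i:Y_i\ne f_{S'}(X_i)\}\big)_+.
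$$

Two distinct matrices disagree on at least $g_b$ of these records, so at most one matrix receives a positive vote from the fold.

The inner minimum is the least number of deletions that makes the vectors fail to span $\mathbb F_2^d$. A matrix with a positive vote fits a spanning system after fewer than $g_b/2$ deletions. All votes can therefore be computed by Gaussian elimination over the at most $N^h$ deletion sets of size less than $h$.

**Mechanism.** Let $\nu=\sum_b\nu_b$. Let $\bar S$ maximize $\nu$, with a fixed tie-breaking rule, and let $\Gamma$ be its lead over the runner-up. Retain $\bar S$ if

$$
\Gamma+\mathrm{Laplace}(12/\varepsilon)>6+(12/\varepsilon)\log(1/\delta'),
$$

and otherwise replace it by the zero matrix. On the scoring block, run the exponential mechanism with utility $\sum_i\pi_\sigma(X_i)f_{\bar S}(X_i)$, sensitivity $2$ and budget $\varepsilon/2$. Finally, with probability $0.01$, replace the output by a uniform policy.

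**Privacy.** A training replacement changes each $\nu(S')$ by at most $3$. If the maximizer is unchanged, $\Gamma$ changes by at most $6$, and the test is $\varepsilon/2$-DP. If the maximizer changes, both leads are at most $6$, and each test passes with probability at most $\delta'/2$. A scoring replacement affects only the exponential mechanism. Before the final step, the procedure is therefore $(\varepsilon/2,\delta')$-DP.

If $\delta'=\delta$, this suffices. Otherwise, after the final step every policy has probability at least $2^{-L}/100$. Each likelihood ratio is then at most

$$
e^{\varepsilon/2}+100\cdot2^L\delta'=e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon.
$$

**Regret.** Let $C_2$ be a large constant. If $pt<C_2(d+h)$, Lemma 2(i) shows that every policy has regret at most

$$
\frac p{16}\le\frac{C(d+h)B}N\le\frac{C(dk/h+k)}N.
$$

Otherwise, by Lemma 2(ii), each fold gives $h$ votes to the true matrix with probability at least $0.995$. No fold votes for another matrix, because the true one has no errors. Markov's inequality gives $\Gamma\ge Bh/2$ with probability at least $0.99$. For large $C_1$, the test then retains $S$ with probability at least $0.99$.

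The exponential-mechanism guarantee and (9) now give (8). Including the final randomization, the failure probability is at most $0.05$. $\square$

## E Proof of Theorem 3

*Part (i).* Take the key carried by a majority of records, which is the true key. Keep the equations whose tags verify. By soundness they are all correct, and they include the equations of all uncorrupted active treated records. If $N\ge Cd$, Lemma 2(ii) with $p=1/2$ shows that they determine $S$ with probability at least $0.99$, since $2^{-10}N<N/16$.

Maximize $\sum_i\pi_\sigma(X_i)f_S(X_i)$ on the corrupted sample, one stratum at a time. Each replacement changes this sum by at most $2$. The empirical loss on the original sample is therefore at most $4\cdot2^{-10}N$. By (9), the regret is at most $1/256+C\sqrt{L/N}$, which is at most $1/128$ when $N$ is a sufficiently large multiple of $L$.

*Part (ii).* Discard the keys and tags, and apply Theorem 1(i).

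*Part (iii).* Suppose that a polynomial-time $\varepsilon$-DP mechanism $\mathcal M$ attains regret $1/128$ with $N\le L/(160\varepsilon\eta)$ for infinitely many $d$. Define a mechanism $\mathcal M'$ on uncertified data. It generates a simulated key and appends it to every record. For each active treated record, it decodes the outcome into a vector $y$ and simulates a tag for $(W,y)$, leaving the tag blank if decoding fails. It then calls $\mathcal M$.

Fix the simulator's randomness, using separate coins for each record index. Adjacent inputs then give adjacent certified datasets, so $\mathcal M'$ is $\varepsilon$-DP.

For uniform admissible $S$ and uniform $z$, an honestly generated key is sound with probability $1-o(1)$. With honest certificates, $\mathcal M$ therefore succeeds with probability at least $0.9-o(1)$. Success is the efficiently testable event $d_H(\widehat\sigma,z)\le L/4$, so simulated certificates change this probability by $o(1)$. Hence $\mathcal M'$ succeeds with probability at least $7/8$ for infinitely many $d$.

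The bound on $N$ permits $p=1/2$ in (6). Theorem 2 applied to $\mathcal M'$ then contradicts Assumption 1. $\square$
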